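# From Flows to Patrols: A Square-Root Law for the Graph Patrol Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A patroller walks on a connected undirected graph to detect attacks whose random durations differ from node to node. Lin et al. (2013) bounded the optimal cost by a linear program that balances the flow of visits and lets each node space its visits ideally. We study how much is lost when such a flow has to be turned into a walk. Suppose that every node has a visit rate $0<x_i\le 1/m$, that the flow from $i$ to $j$ is at most $hx_ix_j$, and that $\delta=h/m\le 1$. We give a randomized polynomial-time policy that attains, at every node and for all attack time distributions, a fraction $1-O(\sqrt\delta\log(2/\delta))$ of the detection probability promised by the flow. We also show that a loss of order $\sqrt\delta$ can be unavoidable. If $\delta$ and $(\log n)/m$ are small, where $n$ is the number of nodes, then some pattern keeps every return time to every node $i$ below $(1+o(1))/x_i$. As an application, suppose that the optimal rates of the relaxation that ignores the graph are $O(1/n)$. Confining the patroller to a connected $d$-regular graph then adds only $O(d^{-1/2}\log d)$ times the largest attack cost. This holds whenever the nontrivial eigenvalues are $O(\sqrt d)$, and it holds in expectation on every such graph when the targets are placed at random.

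*Subject classifications:* search/surveillance; games; networks/graphs; analysis of algorithms.

## 1. Introduction

A guard in a museum, a boat in a harbor, and a drone over a border all have to return to some places more often than to others. Deciding how often to visit each place is a convex allocation problem. The hard part is to carry out the decision. Visits to the same place should be evenly spaced, consecutive visits must be to neighboring places, and there is no spare time in which to reconcile the two requirements.

Earlier theory mostly treats these requirements one at a time. When every place is adjacent to every other, the problem is a form of pinwheel scheduling (Kawamura 2024; see also Kempe et al. 2018, Immorlica and Kleinberg 2018). If no visit rate exceeds $1/m$, the ideal return times can then be met within a factor $1+O(m^{-1/2})$ (Gąsieniec et al. 2024), and Fetik (2026) recently obtained the approximation ratio $1+O(m^{-1}\log^3m)$.

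When instead all places are alike, the problem is to find a short tour, and a Hamiltonian cycle is optimal if there is one (Alpern et al. 2011). Vishnoi (2012) showed that connected regular graphs of large degree $d$ have almost Hamiltonian tours. Feige et al. (2014) reduced the relative excess length to $O(d^{-1/2})$, and Christoph et al. (2025) to $O(d^{-1}\log d)$. For unequal places on a general graph, Alamdari et al. (2014) gave logarithmic approximations of the largest weighted return time.

Our starting point is the work of Lin et al. (2013), whose model has both difficulties. Each node has its own cost and attack time distribution, and the attacker is either random or strategic. To assess their index heuristics, they introduced a linear program whose variables are edge flows and return-time frequencies. Its bound was close to the optimum in their experiments, especially against strategic attackers. Their theorems on tightness, however, cover only two-node graphs and complete graphs with many patrollers.

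This paper proves a guarantee for that bound with one patroller on an arbitrary connected graph. The guarantee depends on a single parameter $\delta$, which is small when the flow out of each node is shared among many neighbors. The relative loss in detection probability is $O(\sqrt\delta\log(2/\delta))$, whatever the size of the graph (Theorem 1). With one more error term, the same bound applies to the longest return time of every node (Theorem 2). The square root cannot be improved (Theorem 3). This contrasts with the two special cases above, where the error is nearly linear in $1/m$ or $1/d$. The results are asymptotic, and they say nothing about graphs of small degree such as lines.

To our knowledge, this is the first guarantee with ratio tending to one for unequal nodes on general graphs. Two parts of the construction are borrowed. We start from periodic visits with random phases, as do Kempe et al. (2018) and Immorlica and Kleinberg (2018). We finish by joining paths through a small tree and correcting parities, in the manner of Feige et al. (2014). The new part lies between them. It is a queueing process that links visits into long paths while changing their times very little.

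Section 2 describes the model and its relaxations. Section 3 presents the policy, its guarantees, and the lower bound. Section 4 treats regular and dense graphs, and §5 concludes. The longer proofs are in the appendix.

## 2. A Patrol Model

We use the model of Lin et al. (2013). Let $G$ be a connected undirected graph on $n\ge2$ nodes. In each period the patroller stays in place or crosses one edge. An attack at node $i$ lasts a random time $X_i$ and costs $c_i\ge0$ unless the patroller visits $i$ while it is in progress. Write $c_{\max}=\max_ic_i$.

A *patrol pattern* $\xi$ is a closed walk, of length $|\xi|$, repeated forever from a uniformly random starting point. The times between successive visits to a node are its *return times*. If those of node $i$ in one cycle are $g_1,\dots,g_k$, an attack at $i$ is detected with probability

$$\pi_i(\xi)=\frac1{|\xi|}\sum_{l=1}^kE[\min(X_i,g_l)].\tag{1}$$

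A *randomized patrol* draws a pattern at random, and then $\pi_i=E[\pi_i(\xi)]$. Against a random attacker who chooses node $i$ with probability $p_i$, the cost is $F(\pi)=\sum_ip_ic_i(1-\pi_i)$. Against a strategic attacker it is $F(\pi)=\max_ic_i(1-\pi_i)$. Let $C^{\rm OPT}$ be the infimum of $F$ over randomized patrols. Unless stated otherwise, our results hold for both attackers.

Define

$$D_i(r)=E[\min(1,rX_i)].$$

By (1) and concavity, a patrol that visits node $i$ at rate $r$ has $\pi_i\le D_i(r)$. This gives two relaxations.

The *rate bound* $C^{\rm R}$ minimizes $F(D_1(r_1),\dots,D_n(r_n))$ over all *rate vectors*, meaning $r\ge0$ with $\sum_ir_i=1$. It is the total-rate relaxation of Lin et al. with fractional return times allowed, and it ignores the graph.

The *flow bound* $C^{\rm F}$ allows only rates $x_i=\sum_jx_{ij}$ that come from a *flow*. A flow is an array $x_{ij}\ge0$, supported on edges and loops, with

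$$\sum_jx_{ij}=\sum_jx_{ji}\quad\text{for all }i,\qquad\sum_{i,j}x_{ij}=1.$$

The linear programs of Lin et al. (2013, §§3.3.4 and 4.3) add variables $y_{ik}\ge0$ with $\sum_ky_{ik}=x_i$ and $\sum_kky_{ik}\le1$. They credit node $i$ with detection probability $\sum_ky_{ik}E[\min(X_i,k)]$, which is at most $D_i(x_i)$. Their value $C^{\rm LP}$ therefore satisfies

$$C^{\rm R}\le C^{\rm F}\le C^{\rm LP}\le C^{\rm OPT}.\tag{2}$$

These bounds are not always accurate. Consider a line with $n$ even, $c_i=1$, and $X_i=n$. A flow that shuttles along the edges of a perfect matching gives $C^{\rm LP}=0$. Yet the two end nodes have $\pi_1+\pi_n\le1+1/(n-1)$ under every patrol, so a strategic attacker succeeds about half the time. We next restrict attention to flows that are less concentrated.

Throughout, logarithms are natural and the constants in $O(\cdot)$ are absolute. The letter $C$ without a superscript denotes a sufficiently large absolute constant.

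## 3. Patrol on Arbitrary Graphs

### 3.1. Diffuse Rates

For the applications in §4, we allow a flow to account for only part of the desired rates.

**Definition 1.** Let $1\le h\le m$ and $\eta\ge0$. A rate vector $r$ is *$(h,m,\eta)$-diffuse* on $G$ if the following hold.

(a) $r_i\le1/m$ for all $i$.

(b) There is a symmetric array $f_{ij}\ge0$, supported on edges and loops, with

$$f_{ij}\le hr_ir_j,\qquad\sum_jf_{ij}\le r_i,\qquad\sum_{i,j}f_{ij}\ge1-\eta.$$

(c) Every set of nodes at pairwise distance at least 3 has at most $h$ members.

We write $\delta=h/m$. Note that (a) forces $m\le n$.

The basic example is a flow $x$ with all $x_i>0$. Set

$$h=\max_{i,j}\frac{x_{ij}}{x_ix_j},\qquad m=\frac1{\max_ix_i},\qquad\delta(x)=\frac hm.\tag{3}$$

Condition (b) holds with $\eta=0$ and $f_{ij}=(x_{ij}+x_{ji})/2$. Every closed neighborhood has total rate at least $1/h$, which gives (c). So the rates of $x$ are $(h,m,0)$-diffuse whenever $\delta(x)\le1$.

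To interpret $\delta(x)$, view $x_{ij}/x_i$ as the transition probabilities of a Markov chain. If none exceeds $1/d$, and the rates are within a factor $K$ of one another, then $\delta(x)\le K/d$.

### 3.2. A Patrol Policy

Fix an $(h,m,\eta)$-diffuse rate vector $r$, and define

$$H=18h,\quad T=\frac m4,\quad\kappa=\sqrt{\frac HT}=\sqrt{72\delta},\quad\Lambda=\kappa T,$$

$$\ell=\log\frac1\kappa,\quad q=4\kappa\ell,\quad\sigma=8\Lambda\ell.$$

Note that $H=\kappa\Lambda$. We assume that $\delta$ is small enough that $\kappa\le1/24$ and $\kappa\ell\le1/32$. Then $q<1$ and $\sigma\le T/4$. For larger $\delta$, Theorems 1 and 2 below hold trivially once $C$ is large.

We first tidy the array $f$. Delete its diagonal, whose sum is at most $\delta$, and delete the nodes with $r_i=0$. Write $f_i$ for the current row sum. As long as some remaining node has $f_i<r_i/3$, delete its row and column.

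Each such deletion lowers the sum of $r_j-f_j$ over the remaining nodes by $r_i-2f_i>r_i/3$. This sum starts at no more than $\eta+\delta$. Hence the final array has

$$1-3(\eta+\delta)\le\sum_if_i\le1,\tag{4}$$

where $f_i=0$ for deleted nodes. For remaining nodes put $w_{ij}=2f_{ij}/(f_if_j)$. These weights are symmetric, are positive only on edges, and satisfy

$$w_{ii}=0,\qquad w_{ij}\le H,\qquad\sum_jw_{ij}f_j/2=1.\tag{5}$$

The policy has three stages. It draws an ideal timetable, links the visits into paths, and joins the paths into a walk.

#### 3.2.1. The Timetable

Let $P=n^2T$ and $\hat r_i=\lceil r_iP\rceil/P$. Then

$$\hat r_i\ge r_i,\qquad\hat r_iT\le\tfrac12,\qquad1\le\sum_i\hat r_i\le1+2/m.\tag{6}$$

Each node with $r_i>0$ draws an independent phase $\theta_i$, uniform on $[0,1/\hat r_i)$. It *releases a request* at each time $\theta_i+k/\hat r_i$, $k\in\mathbb Z$. This timetable has period $P$.

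Divide $[0,P)$ into $n^2$ *epochs* of length $T$. A node releases at most one request per epoch, so within an epoch we identify requests with nodes.

#### 3.2.2. Runs

A *run* is a path in $G$ made of requests from one epoch whose release times lie in an interval of length $\sigma$. A single request is a run. We want to partition the requests of each epoch into few runs.

It is tempting to treat each interval of length $\sigma$ separately. But if part of the graph is bipartite, random fluctuations leave one side with a surplus in each interval, and discarding every surplus costs too much. We carry the surplus forward in a pool.

Measure time from the start of the epoch. Independently, call node $i$ *prompt* with probability $f_i/(2\hat r_i)$, *patient* with the same probability, and *spare* otherwise. Each spare request forms a run by itself.

Until its release, node $i$ has hazard rate $\hat r_i/(1-\hat r_it)$. Let $\alpha_i(t)$ equal this rate if $i$ is prompt and not yet released, and 0 otherwise. Define $\beta_i(t)$ in the same way for patient nodes. The *pool* $Q$ is a set of patient requests, initially empty. For undeleted nodes put

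$$A_j=\sum_iw_{ij}\alpha_i,\qquad L_i=\sum_{j\in Q}w_{ij},\qquad\bar L_i=\min\{\max(L_i,\Lambda),3\Lambda\}.$$

We call $L_i$ the *level* at $i$. The pool follows four rules.

1. A patient request enters the pool when it is released.
2. When a prompt request $i$ is released, it removes $j\in Q$ with probability $w_{ij}/\max(L_i,\Lambda)$. With the remaining probability it removes nothing.
3. Each $j\in Q$ is discarded at rate $\sum_i\alpha_iw_{ij}\big(1/\bar L_i-1/\max(L_i,\Lambda)\big)$.
4. A member $j$ is discarded as soon as $|A_j-1|\ge1/6$, possibly on entry.

These rules only pair requests. To obtain long paths, we *mark* some pool members. A marked member is the current end of a path, and an unmarked member is not yet on a path. A request entering the pool is marked with probability $q$, in which case it starts a path.

Let $M$ be the set of marked members. We carry out rule 2 by drawing a *candidate* $j$ with the stated probabilities and then proceeding as follows.

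- If there is no candidate, $i$ forms a path by itself.
- If $j$ is marked, remove $j$, append $i$ to its path, and close that path.
- If $j$ is unmarked, place the members $k$ of $M\cup\{j\}$ around a circle in order of index, as half-open arcs of length $w_{ik}$. Choose a uniform point in the arc of $j$, and remove the member $k$ that owns the opposite point. If $k\ne j$, extend the path ending at $k$ by $i$ and then $j$, and mark $j$. If $k=j$, then $j$ and $i$ form a separate path, and we say that a *failure* occurs.

Lemma 1 in the appendix shows that the removed member still has the distribution required by rule 2.

A path is closed when its marked end is discarded or the epoch ends. An unmarked member that is discarded, or is left at time $T$, forms a path by itself.

The *service time* of a request is the time at which it joins a path. Service times are nondecreasing along each path. Cut the paths wherever the service time passes a multiple of $\sigma/2$. Then cut out, as a single request, every request served more than $\sigma/2$ after its release. All resulting pieces are runs.

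**Proposition 1.** *The expected number of runs in an epoch is $O((\eta+\kappa\ell)T)$.*

The proof is in §A.1. The use of opposite points resembles the rejection-avoiding sampler of Suwa and Todo (2010). The marks are a hidden component in the sense of Rogers and Pitman (1981).

#### 3.2.3. Rounds

Choose any node as the *base* and make it a *center*. While some node is at distance exactly 3 from the set of centers, make it a center and join it to that set by a path of length 3. By Definition 1(c) there are at most $h$ centers. We obtain a tree with at most $3h$ edges that contains the base and is within distance 2 of every node.

Divide each epoch into $\lceil T/\sigma\rceil$ equal *slots*, and assign each run to the slot containing its earliest release time. For a given slot, form a multigraph from the tree, the slot's runs, and a path of length at most 2 from each end of each run to the tree.

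All nodes of odd degree lie in the tree, so duplicating a suitable set of tree edges makes every degree even. An Euler tour from the base is the slot's *round*. If it has fewer steps than the slot has requests, we add waiting periods at the base. A round with $a$ requests and $b$ runs then satisfies

$$a\le\text{length of the round}\le a+3b+6h.\tag{7}$$

The pattern $\xi$ consists of the rounds of all slots in $[0,P)$, in order. By construction,

$$\text{a request released at time }t\text{ belongs to a slot that starts in }(t-2\sigma,\,t].\tag{8}$$

### 3.3. Performance of the Policy

**Theorem 1.** *Let $r$ be $(h,m,\eta)$-diffuse on a connected undirected graph, and let*

$$\varepsilon=C\big(\eta+\sqrt\delta\log(2/\delta)\big).$$

*There is a randomized patrol with $\pi_i\ge(1-\varepsilon)D_i(r_i)$ for every node $i$ and every choice of attack time distributions. Given $r$, $f$, $h$, and $m$, its pattern can be sampled in expected time polynomial in $n$, counting operations on real numbers at unit cost.*

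The proof is in §A.2. Combining the theorem with (2) and (3) gives a guarantee for the linear program.

**Corollary 1.** *Suppose that the linear program of Lin et al., for either attacker, has a feasible solution of value at most $C^{\rm LP}+\gamma$ whose flow $x$ has all $x_i>0$ and $\delta=\delta(x)\le1$. Then*

$$C^{\rm LP}\le C^{\rm OPT}\le C^{\rm LP}+\gamma+C\,c_{\max}\sqrt\delta\log(2/\delta).$$

Theorem 1 allows an occasional long absence from a node. The next theorem rules this out.

**Theorem 2.** *Let $r$ be $(h,m,\eta)$-diffuse on a connected undirected graph, and suppose that*

$$\varepsilon=C\Big(\eta+\sqrt\delta\log(2/\delta)+\sqrt{(\log n)/m}\Big)\le1.$$

*There is a pattern that visits every node $i$ with $r_i>0$ and in which all return times of $i$ are at most $(1+\varepsilon)/r_i$.*

The proof, in §A.3, establishes existence only. Recall that an irreducible Markov chain with stationary distribution $x$ returns to node $i$ after $1/x_i$ steps on average. For a sufficiently diffuse chain, Theorem 2 turns all these averages into almost equally short deadlines, met by a single walk.

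### 3.4. Lower Bound

**Theorem 3.** *For all integers $k\ge2$ and $s\ge16$, there is an instance with unit costs and deterministic attack times that has the following properties for both attackers. The linear program has value 0, attained by a flow $x$ with all $x_i>0$, $h=2k$, and $\delta=\delta(x)=1/s^2$. Nevertheless,*

$$C^{\rm OPT}\ge\sqrt\delta/34.$$

The proof is in §A.4. The graph consists of $k$ complete bipartite blocks, and the attack times on the two sides of a block differ by a factor $1+1/s$. The two sides must be served together, but their ideal visit times drift apart. The patroller must either tolerate the drift or enter the block very often.

It follows that the term $\sqrt\delta\log(2/\delta)$ in Theorems 1 and 2 and Corollary 1 cannot be replaced by $o(\sqrt\delta)$. For Theorem 2, take $k$ large and note that return times of at most $(1+\varepsilon)X_i$ give $\pi_i\ge1-\varepsilon$.

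## 4. Patrol on Regular and Dense Graphs

On many graphs we can verify Definition 1 without solving for a flow. The patroller can then choose rates as though the graph were complete.

Call an instance *$K$-balanced*, where $K\ge1$, if $C^{\rm R}$ is attained by rates $r_i\le K/n$. Here are two sufficient conditions.

- Every attack time is at least $n/K$. Then $D_i(K/n)=1$ for all $i$.
- The attacker is strategic, the costs are equal, and all attack times lie in an interval $[a,Ka]$. Some node has rate at most $1/n$, so $\min_jD_j(r_j)\le\min(1,Ka/n)\le D_i(K/n)$ for all $i$.

In both cases we may cap the rates at $K/n$ and redistribute the excess without raising the cost.

**Corollary 2.** *Let $G$ be connected, and write $C^{\rm OPT}=C^{\rm R}+c_{\max}\Gamma$.*

*(a) If the instance is $K$-balanced, $G$ is $d$-regular, and all adjacency eigenvalues other than $d$ have absolute value at most $\lambda$, then*

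$$\Gamma=O\big(K\lambda/d+\sqrt{K/d}\,\log2d\big).$$

*(b) If the instance is $K$-balanced, $G$ is any $d$-regular graph, and the $n$ targets are assigned to its nodes by a uniformly random bijection, then*

$$E[\Gamma]=O\big(\sqrt{K/d}\,\log2d\big).$$

*(c) If $C^{\rm R}$ is attained by rates $r_i\le1/m$, where $m\ge8$, and every closed neighborhood has total rate at least $1/2$, then $\Gamma=O(m^{-1/2}\log m)$.*

*Proof.* In (a) and (b) we may assume $K\le d$. Take $h=n/d$ and $m=n/K$, so that $\delta=K/d$. Definition 1(c) holds because closed neighborhoods have $d+1$ nodes. Put $s_i=h\sum_{j\sim i}r_j$, and on each edge put

$$f_{ij}=\frac{hr_ir_j}{\max(1,s_i,s_j)}.$$

Row $i$ sums to at most $r_i$. For $u,v\ge1$ we have $1/\max(u,v)\ge1-(1-1/u)-(1-1/v)$. Therefore

$$\sum_{i,j}f_{ij}\ge\sum_ir_is_i-2\sum_ir_i(s_i-1)^+=1-\sum_ir_i|s_i-1|.$$

So Theorem 1 applies with $\eta=\sum_ir_i|s_i-1|$.

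In case (a),

$$\eta\le\|r\|_2\|s-\mathbf 1\|_2\le h\lambda\|r\|_2^2\le K\lambda/d.$$

In case (b), the neighbors of target $i$ form a uniform $d$-subset of the other targets. Hence $|E[s_i]-1|\le K/d$, and

$$\operatorname{Var}(s_i)\le h^2d\,\|r\|_2^2/(n-1)\le2K/d.$$

This gives $E[\eta]\le3\sqrt{K/d}$.

For (c), take $h=8$. Consider the transportation problem with supplies $r$, demands $r$, and capacity $8r_ir_j$ on each edge and loop. By the max-flow min-cut theorem, it is feasible provided that, whenever $t=r(S)+r(U)-1>0$, the capacity from $S$ to $U$ is at least $t$.

By symmetry assume $r(S)\le r(U)$. The capacity is at least $8\,r(S)\,(r(U)-1/2)$. The last two factors are each at least $t/2$ and sum to at least $1/2$, so their product is at least $t/8$. Symmetrizing a solution gives Definition 1(b) with $\eta=0$. Definition 1(c) holds because no three closed neighborhoods are disjoint. Theorem 1 now applies. □

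Part (b) needs no expansion. It covers, for example, a toroidal grid on which the patroller can move up to $R$ cells per period. For fixed $K$, the expected value of $\Gamma$ is $O(R^{-1}\log 2R)$, however large the grid is.

The constant $1/2$ in part (c) cannot be lowered. Take a complete bipartite graph with sides $(1/2\pm\gamma)n$, unit costs, $X_i=n$, and a uniform attacker. Then $C^{\rm R}=0$. In $n$ periods the patroller sees at most $\lceil n/2\rceil$ nodes of the larger side, so $C^{\rm OPT}\ge\gamma-1/n$.

Theorem 2 also gives a condition for detecting every attack.

**Corollary 3.** *Let $G$ be a graph as in Corollary 2(a), and let the attack times be deterministic with $X_i\ge n/K$, where $K\ge1$. If*

$$\sum_i\frac1{X_i}\le1-C\big(K\lambda/d+\sqrt{K/d}\,\log2d\big),$$

*then some pattern has $\pi_i=1$ for every $i$.*

*Proof.* Write the right side as $1-\varepsilon$. Choose a rate vector with $(1+\varepsilon)/X_i\le r_i\le2K/n$. By the preceding proof it is $(n/d,\,n/(2K),\,2K\lambda/d)$-diffuse. Since $(\log n)/n=O((\log2d)/d)$, Theorem 2 gives return times at most $(1+\varepsilon)/r_i\le X_i$ when $C$ is large. □

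The condition $\sum_i1/X_i\le1$ is necessary even on a complete graph. For fixed $K$, it is thus almost sufficient on good expanders of large constant degree.

## 5. Conclusions

For diffuse flows, flow balance and the spacing of visits at individual nodes describe almost everything that a patroller can achieve. The worst-case error has order $\sqrt\delta$, up to a logarithmic factor. Because $\delta$ can be read off a solution of the linear program, this guarantee can be evaluated without computing an optimal patrol.

Several questions remain. We do not know whether the logarithm is needed, or whether the pattern of Theorem 2 can be found in polynomial time. We have not optimized the constants, and our bounds do not explain the accuracy observed by Lin et al. on graphs with fewer than 20 nodes. Finally, both the marking rule and the parity correction use edges in both directions, so directed graphs would need a different argument.

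## Appendix. Proofs

### A.1. Proof of Proposition 1

We first show that the marks do not disturb the pool. We then analyze the pool without marks, and finally count the runs.

**Lemma 1.** *With the marking procedure, the pool evolves according to rules 1–4. Given the roles, the release times, and the history of $Q$ up to any time, the current members of $Q$ are marked independently with probability $q$.*

*Proof.* Condition on all roles and release times, and use induction over events. Entries preserve the assertion. So do discards and draws with no candidate, because their occurrence does not depend on the marks.

Consider the release of a prompt request $i$. Put $Z=\max(L_i,\Lambda)$ and $\nu(S)=q^{|S|}(1-q)^{|Q|-|S|}$. Fix $k\in Q$ and $M'\subseteq Q\setminus\{k\}$, and let $S=M'\cup\{k\}$. There are two ways to remove $k$ and leave the marked set $M'$.

First, the marked set may be $S$ and the candidate $k$. This has probability $\nu(S)w_{ik}/Z$.

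Second, for some $j\in S$, the marked set may be $S\setminus\{j\}$, the candidate $j$, and the opposite point in the arc of $k$. All the sets $S\setminus\{j\}$ have probability $\nu(M')$, and all lead to the same circle. Taking opposite points preserves arc length. Summing over $j$ therefore gives $\nu(M')w_{ik}/Z$.

The total probability is

$$\frac{w_{ik}}Z\,q^{|M'|}(1-q)^{|Q|-1-|M'|}.$$

This is the probability required by rule 2, multiplied by that of independent marks on $Q\setminus\{k\}$. □

Define $b_i=|1-L_i/\bar L_i|$. If $L_i<\Lambda$, then $b_i$ is the probability that $i$ would remove nothing. If $L_i>3\Lambda$, then $\alpha_ib_i$ is the contribution of $i$ to the total discard rate in rule 3. Otherwise $b_i=0$.

**Lemma 2.** *The pool has the following properties.*

*(a) The expected number of discards under rule 4 is $O(\kappa^2T)$.*

*(b) A request that enters the pool is still there $u$ time units later with probability at most $e^{-u/(4\Lambda)}$. Also, $E|Q(t)|\le2\Lambda$ for all $t\le T$.*

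*(c) $E\int_0^T\sum_i\alpha_ib_i\,dt=O(\kappa T)$.*

*Proof.* Use the filtration that reveals the roles at time 0, and releases and pool events as they occur. Sums are over undeleted nodes.

*Step 1: fluctuations of the release rates.* Each $\alpha_i$ and $\beta_i$ is a martingale with mean $f_i/2$. By (6), each is at most $1/T$. The pairs $(\alpha_i,\beta_i)$ are independent across nodes.

By (5), $A_j$ is a martingale with mean 1, and

$$\operatorname{Var}A_j(t)\le\sum_iw_{ij}^2E[\alpha_i(t)^2]\le\frac HT\sum_iw_{ij}\frac{f_i}2=\kappa^2.$$

The same statements hold for $B_i=\sum_jw_{ij}\beta_j$. Since the diagonal of $w$ vanishes, the processes $A_j$ and $B_j$ are independent of the role and release time of $j$.

Put $\Delta_j=\sup_{t\le T}|A_j(t)-1|$. Doob's inequality gives $E[\Delta_j^2]\le4\kappa^2$. Node $j$ enters the pool with probability $Tf_j/2$, and rule 4 can apply to it only if $\Delta_j\ge1/6$. This proves (a).

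*Step 2: waiting times.* Rules 2 and 3 together remove a member $j$ at rate

$$\mu_j=\sum_i\frac{\alpha_iw_{ij}}{\bar L_i}\ge\frac{A_j}{3\Lambda}\ge\frac1{4\Lambda},\tag{9}$$

where the last inequality uses rule 4. This gives the tail bound in (b). Requests enter at expected rate at most $1/2$, so integrating the tail bound gives $E|Q(t)|\le2\Lambda$.

We record one more consequence of (9). A request leaves the pool at most once, so the compensation formula gives

$$E\int_0^T\mathbf 1\{j\in Q\}\,\mu_j|A_j-1|\,dt\le E\big[\Delta_j\mathbf 1\{j\text{ enters}\}\big]\le\kappa Tf_j.$$

Hence

$$E\int_0^T\sum_{j\in Q}|A_j-1|\,dt\le4\kappa\Lambda T.\tag{10}$$

*Step 3: a quadratic potential.* Put $g_i=L_i-2\Lambda$, and define

$$\Phi=\frac12\sum_i\alpha_ig_i^2,\qquad\Psi=\sum_i\alpha_i|g_i|b_i,\qquad u_j=\sum_i\alpha_iw_{ij}g_i.$$

Whenever $b_i>0$ we have $|g_i|>\Lambda$. It is therefore enough to prove that $E\int_0^T\Psi\,dt=O(\kappa\Lambda T)$.

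Between events, $\alpha_i'=\alpha_i^2$. At rate $\alpha_i$, the term $\alpha_ig_i^2/2$ disappears because $i$ is released. These two contributions to the drift of $\Phi$ cancel.

Adding $j$ to the pool changes $\Phi$ by at most $u_j+HA_j/2$. Removing it changes $\Phi$ by at most $-u_j+HA_j/2$. If the removal is caused by the release of $i$, the term of $i$ has already disappeared, and we must add at most $\alpha_iw_{ij}|g_i|\le\kappa^2|g_i|$.

Since $\sum_j\beta_ju_j=\sum_i\alpha_ig_iB_i$, the drift of $\Phi$, apart from rule 4, is at most

$$\sum_i\alpha_ig_iB_i-\sum_{j\in Q}\mu_ju_j+\kappa^2\sum_i\alpha_i|g_i|+J,\tag{11}$$

where

$$J=\frac H2\Big(\sum_j\beta_jA_j+\sum_{j\in Q}\mu_jA_j\Big).$$

The first sum in $J$ has mean at most $1/2$. The time integral of the second has mean at most $7/6$ times the expected number of entries. Thus $E\int_0^TJ\,dt\le HT=\kappa\Lambda T$.

Because $g_i\ge-2\Lambda$, a discard of $j$ under rule 4 raises $\Phi$ by at most $(2\Lambda+H/2)A_j\le3\Lambda(1+\Delta_j)$. When $\Delta_j\ge1/6$, this is $O(\Lambda\Delta_j^2)$. By Step 1, these discards contribute $O(\kappa^2\Lambda T)$ in expectation.

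*Step 4: the restoring drift.* As $L_i$ increases, $g_i$ increases and $1/\bar L_i$ does not. Chebyshev's sum inequality, with weights $\alpha_iw_{ij}$, gives

$$\mu_ju_j\ge A_jz_j,\qquad\text{where }z_j=\sum_i\alpha_iw_{ij}\frac{g_i}{\bar L_i}.\tag{12}$$

Summing $z_j$ over the pool, we find

$$\sum_i\alpha_ig_i-\sum_{j\in Q}z_j=\sum_i\alpha_ig_i\Big(1-\frac{L_i}{\bar L_i}\Big)=-\Psi.$$

Consequently (11) is at most

$$-\Psi+\sum_{j\in Q}(1-A_j)z_j+\sum_i\alpha_i|g_i|y_i+J,\qquad y_i=|B_i-1|+\kappa^2.\tag{13}$$

Consider the first sum in (13). The ratio $g_i/\bar L_i$ lies in $[-2,1/3]$ if $L_i\le3\Lambda$, and equals $1/3+b_i$ otherwise. Hence

$$-2A_j\le z_j\le A_j/3+z_j',\qquad z_j'=\sum_{i:L_i>3\Lambda}\alpha_iw_{ij}b_i.$$

When $L_i>3\Lambda$ we have $L_i\le3g_i$, so $\sum_{j\in Q}z_j'\le3\Psi$. Pool members have $|A_j-1|<1/6$, and therefore

$$\sum_{j\in Q}(1-A_j)z_j\le3\sum_{j\in Q}|A_j-1|+\frac\Psi2.\tag{14}$$

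Now consider the second sum. The inequality $|g_i|\le\Lambda+3\Lambda b_i$ implies $g_i^2\le\Lambda^2+6\Lambda|g_i|b_i$. Thus

$$|g_i|y_i\le\frac{\kappa g_i^2}\Lambda+\frac{\Lambda y_i^2}\kappa\le\kappa\Lambda+6\kappa|g_i|b_i+\frac{\Lambda y_i^2}\kappa.$$

Here $y_i$ is independent of $\alpha_i$, and $E[y_i^2]\le4\kappa^2$. It follows that

$$E\sum_i\alpha_i|g_i|y_i\le6\kappa E[\Psi]+O(\kappa\Lambda).\tag{15}$$

Finally, $E[\Phi(0)]\le\Lambda^2=\kappa\Lambda T$. Integrating (13), including the discards under rule 4, and using (10), (14), and (15), we obtain

$$0\le E[\Phi(T)]\le-\Big(\frac12-6\kappa\Big)E\int_0^T\Psi\,dt+O(\kappa\Lambda T).$$

Since $\kappa\le1/24$, this proves (c). □

*Proof of Proposition 1.* We bound the expected number of paths arising from each source.

1. By (4) and (6), spare requests contribute $T\sum_i(\hat r_i-f_i)=O((\eta+\delta)T)$.
2. Requests marked on entry contribute at most $qT/2=2\kappa\ell T$.
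3. Prompt requests with no candidate, discarded requests, and requests left at time $T$ contribute $O(\kappa T)$, by Lemma 2.
4. Failures contribute $O(\kappa T)$, as we now show.

If $L_i<\Lambda/2$, then $b_i>1/2$. By Lemma 2(c), the expected number of prompt releases at such levels is $O(\kappa T)$.

Suppose instead that $L_i\ge\Lambda/2$. A failure requires the candidate's arc to cover more than half the circle, and hence requires $W=\sum_{k\in M}w_{ik}<H$. Use Lemma 1 and the inequality $1-e^{-y}\ge y/2$ on $[0,1]$. Conditional on the pool history,

$$\Pr(W<H)\le e\,E[e^{-W/H}]\le e\exp\Big(-\frac{qL_i}{2H}\Big)\le e\exp\Big(-\frac q{4\kappa}\Big)=e\kappa.$$

This proves item 4.

It remains to count the cuts. A path cut at a multiple of $\sigma/2$ has a marked end in the pool at that time. By Lemmas 1 and 2(b), the expected number of these cuts is at most $(2T/\sigma)(2q\Lambda)=2\kappa T$.

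A patient request waits longer than $\sigma/2$ with probability at most $e^{-\sigma/(8\Lambda)}=\kappa$. Cutting it out adds at most two pieces. These cuts therefore also contribute $O(\kappa T)$. □

### A.2. Proof of Theorem 1

Put $\varepsilon_0=\eta+\kappa\ell$. One period of the timetable contains $P\sum_i\hat r_i$ requests. Also, $h\lceil T/\sigma\rceil=O(\kappa T)$. From (6), (7), and Proposition 1,

$$|\xi|\ge P,\qquad E|\xi|\le(1+O(\varepsilon_0))P.\tag{16}$$

Fix a node $i$ with $r_i>0$, and put $\tau=1/\hat r_i\ge2T$. To each request of $i$, designate one visit to $i$ in its round.

Consider consecutive requests at times $t$ and $t+\tau$. Let $Z$ count all requests released in $(t+2\sigma,\,t+\tau-2\sigma]$. By (8), their rounds lie strictly between the rounds of the two given requests. By (7), the two designated visits are at least $Z$ periods apart.

Given $\theta_i$, the count $Z$ is a sum of independent counts from the other nodes. Each takes at most two consecutive integer values, so its variance is at most its mean. By (6),

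$$E[Z]\ge\tau-4\sigma-1,\qquad\operatorname{Var}Z\le2\tau.$$

Therefore

$$E[(1-Z/\tau)^+]\le\frac{4\sigma+1+\sqrt{2\tau}}\tau=O(\varepsilon_0).$$

Let $S$ be the average of $(1-Z/\tau)^+$ over the $P/\tau$ consecutive pairs in one cycle. Additional visits can only increase the sum in (1). Moreover, $\min(X_i,g)\ge\min(1,g/\tau)\min(X_i,\tau)$. Hence

$$\pi_i(\xi)\ge\frac P{|\xi|}(1-S)D_i(\hat r_i)\ge\Big(1-S-\frac{|\xi|-P}P\Big)D_i(r_i).$$

Taking expectations and using (16) proves the guarantee. The construction does not use the attack times, so the guarantee holds for all distributions at once.

For the running time, there are $n^2$ epochs, each with at most $n$ requests. Rule 3 discards a member at rate at most $2/\Lambda$. It can thus be simulated by thinning a Poisson process, with $O(1/\kappa)=O(\sqrt n)$ expected trials per node and epoch. Between prompt releases each $A_j$ is nondecreasing, so it suffices to check rule 4 just before and just after each event. Every other step is polynomial in $n$. □

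### A.3. Proof of Theorem 2

Fix an epoch. Its requests are determined by independent variables, one per node, each equal to a release time or to "absent." Node $i$ is present with probability $\hat r_iT$.

Let $Y$ be any function of these variables that changes by at most 1 when a request is added or removed. Reveal the variables one at a time. The increments of the resulting Doob martingale are at most 2 in absolute value. Comparing with the value "absent" shows that the $i$th increment has conditional variance at most $\hat r_iT$. These bounds sum to at most $2T$.

Freedman's (1975) inequality states that a martingale with increments bounded by $b$ and total conditional variance at most $v$ exceeds its initial value by $z$ with probability at most $\exp(-z^2/(2v+2bz/3))$. Take $z=12\sqrt{T\log n}$. The hypothesis of the theorem gives $\log n\le T$, so

$$\Pr(Y>E[Y]+z)\le n^{-7}.\tag{17}$$

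We apply (17) to two kinds of functions.

The first is the *minimum* number of runs that partition the requests of the epoch. An added request can form its own run, and removing a request splits at most one run in two. So the condition on $Y$ holds. By Proposition 1, the mean is $O(\varepsilon_0T)$.

The second is the number of requests between two points of the grid that divides the epoch into $\lceil T\rceil$ equal parts.

There are at most $n^4$ such functions over all epochs, so some choice of phases avoids all the events in (17). Fix these phases, and put $\varepsilon_1=\varepsilon_0+\sqrt{(\log n)/m}$. Every epoch then has a partition into $O(\varepsilon_1T)$ runs. By (6), every subinterval $I'$ of an epoch contains at most $|I'|+O(\varepsilon_1T)$ requests. Build the rounds from these partitions.

Consider consecutive requests of node $i$ at times $t$ and $t+\tau$, where $\tau=1/\hat r_i$. By (8), their rounds occur in this order. Those two rounds and all rounds between them have slots starting in

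$$I=(t-2\sigma,\ t+\tau+2\sigma),$$

and contain only requests released in $I$. The interval $I$ meets at most $|I|/T+2$ epochs. By (7), the total length of these rounds is at most

$$|I|+\Big(\frac{|I|}T+2\Big)O(\varepsilon_1T)=(1+O(\varepsilon_1))\tau,$$

where we used $\tau\ge2T$ and $\sigma=O(\varepsilon_0T)$. This bounds every return time of node $i$, and $\tau\le1/r_i$. □

### A.4. Proof of Theorem 3

Put $a=s^2$ and $b=s^2+s$. Take $k$ disjoint copies of the complete bipartite graph $K_{a,b}$, called *blocks*. In each block choose a *gate* on the small side, and join the gates in a line.

Give the small sides attack time $\tau=2ka$ and the large sides attack time $\tau'=2kb$. Let $c_i=1$ and $p_i=x_i=1/X_i$. These numbers $x_i$ sum to 1.

Send flow $1/(2kab)$ in each direction along every edge inside a block. This flow has node rates $x_i$, with $h=2k$, $m=2ka$, and $\delta=1/s^2$. Together with $y_{i,X_i}=x_i$, it gives the linear program the value 0.

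Fix any pattern, and let $U=\sum_ix_i(1-\pi_i)$ be its cost against the random attacker. We show that $U\ge1/(34s)$. By averaging, the same bound holds for randomized patrols. It then also holds against the strategic attacker, who can use the distribution $p$.

Start the pattern at a uniformly random position. Let $N_i$ count the visits to $i$ in periods $1,\dots,X_i$. Then $\Pr(N_i=0)=1-\pi_i$, and $x_iE[N_i]$ is the visit rate of $i$. Since $|N_i-1|=N_i-1+2\cdot\mathbf 1\{N_i=0\}$,

$$\sum_ix_iE|N_i-1|=2U.$$

Every $x_i$ is at least $1/(2kb)$. Hence there is a block for which

$$W=\sum_{i\text{ in the block}}|N_i-1|$$

satisfies $E[W]\le4bU$. Suppose, for a contradiction, that $E[W]<s/8$.

Let $Z_1$ and $Z_2$ count the visits to the small and large sides of this block in periods $1,\dots,\tau$. Let $Z_3$ count the visits to its large side in periods $\tau+1,\dots,\tau'$. By the definition of $W$,

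$$Z_2+Z_3-Z_1\ge b-a-W=s-W.$$

Except in period 1, a visit to the large side follows either a visit to the small side or a visit to the same node. There are at most $W$ visits of the second kind in periods $2,\dots,\tau$. Thus $Z_2\le Z_1+1+W$, and so $Z_3\ge s-1-2W$. Markov's inequality gives

$$\Pr(Z_3>0)\ge1-\frac{2E[W]}{s-1}\ge\frac{11}{15}.\tag{18}$$

On the other hand, $Z_3>0$ requires the patroller either to be in the block in period $\tau+1$, or to visit its gate during periods $\tau+1,\dots,\tau'$. The block has total visit rate at most $1/k+E[W]/\tau$. The gate has visit rate at most $(1+E[W])/\tau$. Since $(\tau'-\tau)/\tau=1/s$,

$$\Pr(Z_3>0)\le\frac1k+\frac{E[W]}\tau+\frac{1+E[W]}s\le\frac12+\frac1{512}+\frac3{16}<\frac{11}{15}.$$

This contradicts (18). Therefore $E[W]\ge s/8$, and

$$U\ge\frac s{32b}=\frac1{32(s+1)}\ge\frac1{34s}.\qquad\square$$
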